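\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt,label=\emph{(\alph*)}}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
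\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Coordinatewise Factorisation by Evaluation]{Coordinatewise Factorisation of Equivariant Layers by Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shayestehfar showed that each Gaussian degree of a coordinatewise
equivariant layer depends on the activation through one scalar only,
and expressed its norm as a trace. We deduce the full theorem from a
single identity: integrating a degree-$k$ chaos polynomial against a
neuron evaluates its top part at the weight vector of that neuron. In
coordinates adapted to the neuron, the identity can be read off. The
proof needs no Hermite series, Mehler formula, addition formula or
tensor calculus.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

A layer of a neural network is a finite sum of neurons, and each neuron
sees only one direction of the input. With a Gaussian input, the layer
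splits into orthogonal components of degrees $0,1,2,\dots$, called its
chaos components. The splitting does not depend on a choice of
orthonormal coordinates. We may therefore study each neuron in
coordinates where its direction is the first axis.

The effect is already visible in the plane, in degree two. The second
chaos has the basis
$$
x_1^2-1,\qquad x_1x_2,\qquad x_2^2-1 .
$$
A function of $x_1$ alone is orthogonal to the last two polynomials,
since $x_2$ and $x_2^2-1$ have mean zero. Its three inner products with
the basis are thus proportional to $1,0,0$. These are also the values of
the top parts $x_1^2$, $x_1x_2$, $x_2^2$ at the point $(1,0)$. Up to a
scalar, integration against the neuron is evaluation at a point. This
note shows that the same observation, made in every degree and
dimension, proves the main theorem of \cite{Sha26a}.

\subsection*{From one neuron to one layer}

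That theorem \cite[Theorem~3.6]{Sha26a} concerns a layer
$F(x)=R\sigma_{\cB}(Ax)$, in which $A$ and $R$ are equivariant linear
maps and $\sigma$ acts on coordinates that the group permutes
transitively. Let $Q_k$ be the same layer with activation $t\mapsto t^k$,
let $\Pi_k$ be the projection onto the $k$th chaos, and put $C=AA^*$.
The content of the theorem is that
$$
\Pi_kF=\frac{a_k(\sigma;s)}{s^k}\,\Pi_kQ_k,
\qquad
\norm{\Pi_kQ_k}_{L^2}^2=k!\,\tr(RC^{\circ k}R^*),
$$
together with the resulting nonvanishing criteria. Here $s$ is the common
length of the weight vectors, $a_k(\sigma;s)$ is a Hermite coefficient,
and $C^{\circ k}$ is an entrywise power.

We obtain both formulae by pairing the layer with a test polynomial $h$
in the $k$th chaos. The activation enters the pairing as a scalar, which
is the first formula. The choice $h=\Pi_kQ_k$ is the second.

\subsection*{Relation to existing work and scope}

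We know of three earlier routes to these formulae or to their
scalar-valued versions.
\begin{enumerate}
\item The proof in \cite{Sha26a} expands the activation in an
$L^2$-convergent Hermite series. It then uses the Wick formula
$\Pi_k(\ell^k)=s^k\He_k(\ell/s)$, for a linear form $\ell$ of norm $s$,
to get the factorisation, and Mehler's identity for correlated Gaussians
to get the norm. These are quoted from \cite{Janson}. The factorisation
is derived by the same expansion in \cite[Appendix~B]{Sha26b}. Series and
correlated Gaussians also underlie the dual activations of \cite{DFS}
and the risk formula of \cite[Theorem~2.1]{GLM}.
\item One can fix a single coordinate system and expand
$\He_k(\ip{x}{u})$ in it by the multinomial addition formula, which comes
from a generating function. A limiting argument then passes to general
activations. See \cite[Lemma~2.1 and Proposition~3.2]{BGO}.
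\item One can combine the Hermite series with Hermite tensors and their
contraction and orthogonality rules. See \cite[Sections~2 and~3.1]{DK}.
\end{enumerate}
Each route is short once its inputs are granted. Each has two inputs
beyond orthogonality: an infinite expansion of the activation, and a
formula relating Hermite polynomials in different directions. The proof
below has neither. It works in one degree at a time, all its sums are
finite, and it never has to compute an integral involving two correlated
neurons.

The statement of our evaluation identity, Lemma~\ref{lem:eval}, is not
new. For a Hermite activation it appears within the proof of
\cite[Lemma~2.2]{BGO}, as a consequence of the addition formula. For ReLU
it appears in tensor form as \cite[Corollary~3.3]{DK}. It is the Gaussian
counterpart of the Funk--Hecke formula on the sphere \cite{DaiXu}, where
aligning an axis with the given direction is a classical device. Finding
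a norm from an evaluation formula is likewise the usual computation with
a reproducing kernel. Our contribution is the shorter argument: the
identity is checked first, directly from the definitions, and the whole
theorem is then read from it. No result of the papers in
\emph{(a)}--\emph{(c)} is used in the proofs.

\subsection*{Organisation}

Section~\ref{sec:prelim} sets up the chaos spaces.
Section~\ref{sec:layers} proves the evaluation identity and the theorem.
Section~\ref{sec:consequences}, which is not needed for the proof, gives
two further uses of the same calculation.

\section{Preliminaries}\label{sec:prelim}

Let $L$ and $K$ be finite-dimensional real inner product spaces. Let $X$
be a standard Gaussian vector in $L$, and let $Z\sim N(0,1)$. In every
orthonormal basis, the coordinates of $X$ are independent copies of $Z$.
For maps $L\to K$ we write $\ip{F}{h}_{L^2}=\E\ip{F(X)}{h(X)}$. Zeroth
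powers always equal $1$.

\subsection{Hermite polynomials}

The probabilists' Hermite polynomials are the monic orthogonal
polynomials of the law of $Z$. Thus $\He_j$ is monic of degree $j$, and
\begin{equation}\label{eq:orth}
\E[\He_i(Z)\He_j(Z)]=j!\,\delta_{ij}.
\end{equation}
This standard normalisation, also adopted in \cite{Sha26a}, is all we use
about them. Taking $i=0$ shows that $\He_j(Z)$ has mean zero for $j\ge1$.

\begin{definition}
Let $s>0$, and let $\sigma:\R\to\R$ be measurable with
$\E[\sigma(sZ)^2]<\infty$. Set
$$
a_k(\sigma;s)=\frac1{k!}\,\E[\sigma(sZ)\He_k(Z)].
$$
\end{definition}

Since $t^k-\He_k(t)$ is a combination of the $\He_j(t)$ with $j<k$,
equation \eqref{eq:orth} gives
\begin{equation}\label{eq:power}
a_k(t\mapsto t^k;s)=s^k .
\end{equation}

\subsection{Chaos spaces and top parts}

Fix $k\ge0$. Let $\cP_k$ be the space of real polynomials on $L$ of
degree at most $k$, with $\cP_{-1}=0$. The \emph{top part} $P^{\tp}$ of
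$P\in\cP_k$ is its homogeneous component of degree $k$, which may be
zero. In orthonormal coordinates $x_1,\dots,x_m$, the \emph{$k$th chaos}
is
$$
\cH_k=\Span\{\He_\alpha:\alpha\in\N_0^m,\ |\alpha|=k\},
\qquad
\He_\alpha(x)=\prod_{i=1}^m\He_{\alpha_i}(x_i),
$$
and $\Pi_k$ is the orthogonal projection onto it.

The $\He_\alpha$ are pairwise orthogonal, by independence and
\eqref{eq:orth}. Each is $x^\alpha$ plus terms of lower degree, so those
with $|\alpha|\le j$ form a basis of $\cP_j$. Hence there is an
orthogonal decomposition
\begin{equation}\label{eq:split}
\cP_k=\cH_k\oplus\cP_{k-1}.
\end{equation}
This is the familiar coordinate-free description of chaos
\cite[Chapter~2]{Janson}. It shows that \emph{every orthonormal basis
gives the same space $\cH_k$}, and that
\begin{equation}\label{eq:top}
(\Pi_kP)^{\tp}=P^{\tp}\qquad(P\in\cP_k).
\end{equation}
For $K$-valued maps the $k$th chaos is $\cH_k\otimes K$. Projections and
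top parts are taken componentwise, so \eqref{eq:top} still holds.

\section{Coordinatewise layers}\label{sec:layers}

\subsection{The evaluation identity}

We begin with one neuron.

\begin{lemma}\label{lem:eval}
Let $u\in L$ have norm $s>0$, and suppose $\E[\sigma(sZ)^2]<\infty$. Then
for every $h\in\cH_k$,
$$
\E\bigl[\sigma(\ip{X}{u})\,h(X)\bigr]
=
k!\,\frac{a_k(\sigma;s)}{s^k}\,h^{\tp}(u).
$$
\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which $u=(s,0,\dots,0)$. By
\eqref{eq:split} and linearity, we may take $h=\He_\alpha$ in these
coordinates, with $|\alpha|=k$. Then $h^{\tp}(u)=u^\alpha$. If
$\alpha=(k,0,\dots,0)$, the identity is the definition of
$a_k(\sigma;s)$. Otherwise $\alpha_i\ge1$ for some $i\ge2$, and both
sides vanish: on the left $\He_{\alpha_i}(X_i)$ has mean zero and is
independent of the other factors, and on the right $u_i=0$.
\end{proof}

\subsection{Factorisation and the Gram formula}

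Let a group $G$ act orthogonally on $L$ and $K$, and transitively on a
finite set $\cB$. Let $H=\R^{\cB}$ be the permutation representation,
with orthonormal basis $\cB$. Fix equivariant linear maps $A:L\to H$ and
$R:H\to K$, with $A\ne0$.

The \emph{weight vectors} are $u_b=A^*b$, so that
$(Ax)_b=\ip{x}{u_b}$. As the actions are orthogonal, $A^*$ is equivariant
and $u_{gb}=gu_b$. The weight vectors therefore have a common norm $s$,
which is positive because $A\ne0$.

\begin{definition}
Let $\sigma_{\cB}$ apply $\sigma$ to each coordinate of a vector in $H$,
and let $z^{\odot k}$ be the coordinatewise $k$th power of $z\in H$. The
\emph{layer} and its \emph{degree-$k$ coordinate polynomial} are
\begin{align*}
F(x)&=R\sigma_{\cB}(Ax)=\sum_{b\in\cB}\sigma(\ip{x}{u_b})\,Rb,\\
Q_k(x)&=R\bigl((Ax)^{\odot k}\bigr)=\sum_{b\in\cB}\ip{x}{u_b}^k\,Rb .
\end{align*}
We write $C$ for the matrix of $AA^*$ in the basis $\cB$, and
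$C^{\circ k}$ for its entrywise $k$th power.
\end{definition}

The following is \cite[Theorem~3.6]{Sha26a} in full. The representations
may be reducible and may have multiplicities.

\begin{theorem}[Shayestehfar]\label{thm:main}
Suppose $\E[\sigma(sZ)^2]<\infty$. Then for every $k\ge0$,
\begin{align}
\Pi_kF&=\frac{a_k(\sigma;s)}{s^k}\,\Pi_kQ_k,\label{eq:factor}\\
\norm{\Pi_kF}_{L^2}^2
&=\frac{k!\,|a_k(\sigma;s)|^2}{s^{2k}}\,\tr(RC^{\circ k}R^*).
\label{eq:gram}
\end{align}
Moreover,
$$
\begin{aligned}
\Pi_kF\ne0&\quad\Longleftrightarrow\quad
a_k(\sigma;s)\ne0\ \text{and}\ Q_k\ne0,\\
Q_k\ne0&\quad\Longleftrightarrow\quad\tr(RC^{\circ k}R^*)>0 .
\end{aligned}
$$
\end{theorem}

\begin{proof}
Put $c=a_k(\sigma;s)/s^k$. Each $\ip{X}{u_b}$ is distributed as $sZ$, so
$F$ is square-integrable. For $h\in\cH_k\otimes K$, apply
Lemma~\ref{lem:eval} to $u_b$ and $\ip{Rb}{h(\cdot)}\in\cH_k$, and sum
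over $b$. Doing this for $\sigma$, and then for $t\mapsto t^k$ using
\eqref{eq:power}, gives
\begin{equation}\label{eq:pair}
\ip{F}{h}_{L^2}=c\,k!\sum_b\ip{Rb}{h^{\tp}(u_b)},
\qquad
\ip{Q_k}{h}_{L^2}=k!\sum_b\ip{Rb}{h^{\tp}(u_b)}.
\end{equation}
Thus $F-cQ_k$ is orthogonal to $\cH_k\otimes K$, which is
\eqref{eq:factor}.

Now take $h=\Pi_kQ_k$. Its top part is $Q_k$, by \eqref{eq:top}. Also
$Au_b=Cb$, so $Q_k(u_b)=RC^{\circ k}b$. The second equation of
\eqref{eq:pair} becomes
\begin{equation}\label{eq:norm}
\norm{\Pi_kQ_k}_{L^2}^2
=k!\sum_b\ip{Rb}{Q_k(u_b)}
=k!\,\tr(R^*RC^{\circ k})
=k!\,\tr(RC^{\circ k}R^*).
\end{equation}
With \eqref{eq:factor}, this is \eqref{eq:gram}. Finally, $\Pi_kQ_k$
vanishes exactly when its top part $Q_k$ does, so the two equivalences
follow from \eqref{eq:factor} and \eqref{eq:norm}.
\end{proof}

\section{Consequences of the evaluation identity}\label{sec:consequences}

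\subsection{Testing a degree at one point}

So far the group has served only to make the weight vectors equally
long. It also makes the summands of \eqref{eq:norm} equal.

\begin{corollary}\label{cor:point}
For any one $b\in\cB$,
$$
\norm{\Pi_kQ_k}_{L^2}^2=k!\,|\cB|\,\ip{Rb}{Q_k(u_b)}.
$$
In particular, $Q_k$ is identically zero if and only if $Q_k(u_b)=0$.
\end{corollary}

\begin{proof}
Both $R$ and $Q_k$ are equivariant, so
$$
\ip{R(gb)}{Q_k(u_{gb})}=\ip{gRb}{gQ_k(u_b)}=\ip{Rb}{Q_k(u_b)}.
$$
Transitivity and \eqref{eq:norm} give the formula. If $Q_k(u_b)=0$, then
$\Pi_kQ_k=0$ and hence $Q_k=0$. The converse is clear.
\end{proof}

\begin{example}
Take the layer of \cite[Example~3.7]{Sha26a}. Here $S_3$ permutes the
coordinates of $H=\R^3$, the map $A$ includes the zero-sum plane, and $R$
projects orthogonally onto the constants. For the first basis vector $b$
we have $u_b=\frac13(2,-1,-1)$ and $Rb=\frac13(1,1,1)$. Therefore
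$$
Q_k(u_b)=\frac{2^k+2(-1)^k}{3^{k+1}}\,(1,1,1),
\qquad
\norm{\Pi_kQ_k}_{L^2}^2=k!\,\frac{2^k+2(-1)^k}{3^k}.
$$
So $Q_k\ne0$ in every degree except $k=1$.
\end{example}

\subsection{Several orbits and several layers}

Lemma~\ref{lem:eval} treats each neuron separately, so unequal lengths
cause no further work. Drop the transitivity assumption, put
$s_b=\norm{u_b}$, and assume $\E[\sigma(s_bZ)^2]<\infty$ for all $b$. For
the fixed degree $k$, let $D$ be the diagonal matrix with
$$
D_{bb}=
\begin{cases}
a_k(\sigma;s_b)/s_b^k,&s_b>0,\\
\sigma(0)\,\delta_{k0},&s_b=0.
\end{cases}
$$

\begin{proposition}
Let $F=R\sigma_{\cB}(A\,\cdot)$ and $F'=R'\sigma'_{\cB'}(A'\,\cdot)$ be
two such layers from $L$ to $K$, with diagonal matrices $D$ and $D'$.
Then
$$
\Pi_kF=\Pi_k\bigl[RD\bigl((Ax)^{\odot k}\bigr)\bigr],
\qquad
\ip{\Pi_kF}{\Pi_kF'}_{L^2}=k!\,\tr\bigl(R'D'(A'A^*)^{\circ k}DR^*\bigr).
$$
\end{proposition}

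\begin{proof}
For $h\in\cH_k\otimes K$ we have
$$
\ip{F}{h}_{L^2}=k!\sum_b\ip{RDb}{h^{\tp}(u_b)}.
$$
For the terms with $s_b>0$ this is Lemma~\ref{lem:eval}. A term with
$s_b=0$ is constant, and it contributes as stated because $h$ has mean
zero if $k\ge1$ and is constant if $k=0$. The layer with readout $RD$ and
activation $t\mapsto t^k$ has the same pairing with $h$, which proves the
first identity. For the second, take $h=\Pi_kF'$. The first identity for
$F'$ and \eqref{eq:top} give $h^{\tp}(u_b)=R'D'(A'A^*)^{\circ k}b$, and
the sum over $b$ is the stated trace.
\end{proof}

The case $F'=F$ is \cite[Proposition~B.1]{Sha26a}. When both activations
are $t\mapsto t^k$, we recover the entries of the Gram matrix in
\cite[Proposition~5.1]{Sha26a}.

\end{document}
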